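# Which Flow Statistics Can Be Sketched? A Zero-One Law for Three Nodes and Bounded Flow Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional Random Sampling (CRS) gives unbiased estimates of every statistic of the form $\sum_j g(x_{1j},\dots,x_{mj})$, where $x_{ij}$ is the size of flow $j$ at node $i$. Its relative error is large when few flows contribute. We ask for which nonnegative $g$ any method can avoid this loss, when flow sizes are bounded by a constant and each node works from its table of $n$ flow sizes.

For up to three nodes we prove a zero-one law. If the zeros of $g$ are the solutions of a *conservation law*, an additive equation in an abelian group, then one universal sketch of polylogarithmic size approximates the statistic to a constant factor, and to $1\pm\varepsilon$ when $g$ is $0/1$-valued. For every other $g$, even deciding whether the statistic is zero takes $n^{c}$ bits, for some $c=c(g)>0$, with unrestricted interaction.

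The law fails for four nodes. We give a four-node statistic that has a polylogarithmic sketch based on non-commutative products, although every linear or CRS-type sketch for it needs $\Omega(n)$ bits.

## 1 Introduction

Many questions about a network concern what several routers saw of the same flow. Did it cross both of two links? Did it lose packets at a junction? No single router can tell, and flow tables are too large to collect. One would like each router to keep a small summary from which such questions can be answered later.

Zhao, Hua, Lall, Li, Wang and Xu [20] proposed the CRS sketch [15] for this purpose. They proved that it is unbiased for every linear summary statistic of any number of streams. They also observed that its accuracy drops as the traffic of interest becomes a smaller part of the total. For the number of flows common to two nodes this is unavoidable [14, 18]. For the number of flows whose sizes differ at two nodes it is avoidable, because the flows that agree cancel in a linear sketch. A universal sketch should handle every statistic of the second kind, so we need to know which statistics these are.

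In this paper we answer this question for up to three nodes, for nonnegative statistics of flows whose sizes are bounded by a constant. *Cancellation is the only way to avoid the cost of sampling.* Either the flows that contribute nothing cancel under a conservation law, or every protocol needs polynomial communication.

The main contribution is the lower bound. With two nodes it is a reduction from set disjointness. With three, such reductions are insufficient: there are hard statistics that become easy as soon as any two nodes are merged. Our proof goes in the opposite direction. It splits each node into many weaker players, arranges them along walks in a graph, and deforms the walks until a contributing flow becomes a non-contributing one.

We then show that three is the exact threshold. With four nodes, multiplying flow records in a non-abelian group can be exponentially better than every sketch that adds them. We do not classify the statistics on four or more nodes, except for commutative sketches.

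Section 2 defines the problem and states the results. Section 3 gives the universal sketch and the limits of commutative sketches. Section 4 proves the three-node lower bound, and Section 5 gives the four-node example. Section 6 discusses related work, and Section 7 concludes.

## 2 Problem Statement

There are $m$ nodes and $n$ flow labels. Node $i$ holds a flow table $x_i\in\Sigma^n$, where $\Sigma=\{0,\dots,M\}$. We call the elements of $\Sigma$ *letters*, and $(x_{1j},\dots,x_{mj})$ the *column* of flow $j$. Given $g:\Sigma^m\to\mathbb R_{\ge0}$ with $g(0,\dots,0)=0$, we want to estimate
$$G(x)=\sum_{j=1}^n g(x_{1j},\dots,x_{mj}).$$
A flow is *counted* if $g$ is positive on its column. We treat $m$, $M$ and $g$ as fixed, and hidden constants may depend on them.

The nodes share random bits, as they do in CRS. In a *sketch*, each node sends one message to a referee. In a *protocol*, the nodes may interact freely on a common blackboard. The cost is the total number of bits, and the answer must be correct with probability at least $2/3$ on every input.

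Let $P=g^{-1}(0)$. We call $g$ **conservative** if there are an abelian group $A$ and maps $\phi_i:\Sigma\to A$ such that
$$y\in P\iff \phi_1(y_1)+\dots+\phi_m(y_m)=0. \tag{1}$$

This can be tested by integer linear algebra. Let $e(y)\in\mathbb Z^{[m]\times\Sigma}$ have a 1 in each position $(i,y_i)$ and 0 elsewhere. Let $\mathcal L$ be the lattice generated by $\{e(p):p\in P\}$. Then $g$ is conservative if and only if there is no column $z$ with
$$z\notin P\quad\text{and}\quad e(z)\in\mathcal L. \tag{2}$$
Indeed, (1) rules out such a $z$, and if there is none we may take $A=\mathbb Z^{[m]\times\Sigma}/\mathcal L$.

Here are three examples with $0/1$-valued $g$.

1. The number of flows with $y_1\ne y_2+y_3$, which violate packet conservation at a junction, is conservative.
2. The number of flows seen at both of two nodes is not conservative, because $e(1,1)=e(1,0)+e(0,1)-e(0,0)$.
3. Let $M=2$, and let $P$ consist of all triples with sum divisible by 3, except $(1,1,1)$. Any two entries of a column in $P$ determine the third. So if any two nodes are merged, an equality test decides whether $G=0$. Yet this statistic is not conservative, because
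$$e(0,0,0)+e(1,1,1)+e(2,2,2)=e(0,1,2)+e(1,2,0)+e(2,0,1).$$

A sketch is **commutative** if, for each value of the shared randomness, node $i$ sends $\sum_j\psi_{ij}(x_{ij})$. Here the sum is taken in some commutative monoid, and $\psi_{ij}(0)=0$. This class contains CRS, where addition keeps the $k$ records of smallest rank. It also contains all linear sketches of any per-flow encoding.

**Theorem 1.** *For every $m$ and $0<\varepsilon<1$ there is a commutative sketch of $\varepsilon^{-2}\,\mathrm{polylog}(n/\varepsilon)$ bits, independent of $g$, with the following property. For any conservative $g$, it estimates the number of counted flows within a factor $1\pm\varepsilon$. This number equals $G$ if $g$ is $0/1$-valued, and is within a constant factor of $G$ in general. For any conservative $g$, a protocol with the same bound on its cost estimates $G$ within $1\pm\varepsilon$.*

**Theorem 2.** *For every $m$, if $g$ is not conservative, then every commutative sketch that decides whether $G=0$ uses $\Omega(n)$ bits.*

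**Theorem 3 (main theorem).** *Let $m\le3$. If $g$ is not conservative, then there is $c=c(g)>0$ such that every protocol that decides whether $G=0$ uses $\Omega(n^c)$ bits. This holds even under the promise that at most one flow is counted.*

**Theorem 4.** *For $m=4$ and some constant $M$, there is a $0/1$-valued $g$ that is not conservative, but for which a sketch of $\varepsilon^{-2}\,\mathrm{polylog}(n/\varepsilon)$ bits estimates $G$ within $1\pm\varepsilon$.*

Any multiplicative approximation decides whether $G=0$. So Theorems 1 and 3 give the zero-one law.

**Corollary 1.** *For $m\le3$, if any protocol approximates $G$ within any finite factor using $n^{o(1)}$ bits, then $g$ is conservative, and the universal sketch of Theorem 1 applies to it.*

## 3 Sketching Conservation Laws

### 3.1 The Algorithm

The sketch combines a random-subset test with probabilistic counting [10]. This part is standard.

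**Algorithm 1** (at node $i$)

1. For each $r=1,\dots,\lceil\log_2 n\rceil+1$, draw $O(\varepsilon^{-2}\log\log n)$ shared sets $J\subseteq[n]$. Each contains every label independently with probability $2^{-r}$.
2. For each $J$, draw $q=O(\log(2/\varepsilon))$ shared uniformly random subsets $J'\subseteq J$.
3. For each $J'$ and each letter $a\neq0$, send the number of $j\in J'$ with $x_{ij}=a$.

*Proof of Theorem 1.* Since $(0,\dots,0)\in P$, we may assume $\phi_i(0)=0$ in (1). The referee can then compute $\sum_{j\in J'}\sum_i\phi_i(x_{ij})$. Say that $J$ *passes* if all $q$ of its sums vanish.

If $J$ contains no counted flow, it passes. Otherwise, adding or removing one counted flow changes the sum, so $J$ passes with probability at most $2^{-q}$.

Let $D$ be the number of counted flows and $\pi_r=(1-2^{-r})^D$. By Hoeffding's inequality, with probability $9/10$ the fraction of passing sets at every level $r$ is within $\varepsilon/100$ of $\pi_r$. If all sets pass, output 0. If $D\ge1$, then $\pi_1\le1/2$, the last level has $\pi_r\ge1/2$, and $\pi_{r+1}\le\pi_r^{0.4}$. Hence some $\pi_r$ lies in $[1/4,3/5]$. Solving for $D$ at any level whose passing fraction lies in $[0.2,0.65]$ gives a $(1\pm\varepsilon)$-estimate.

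With interaction, the nodes can also sample a counted flow. They order the labels by a shared random permutation and find the first counted flow by binary search, using the same test with $q=O(\log(n/\varepsilon))$. They then announce its column. Since $g$ has finitely many values, $O(\varepsilon^{-2})$ samples estimate $G/D$. ∎

**Remark.** The sketch is computed from the flow table, not directly from an unaggregated packet stream. Our lower bounds allow the nodes to see the whole table, so they also apply to packet streams.

### 3.2 Limits of Commutative Sketches

*Proof of Theorem 2.* Take $z$ as in (2), and write $e(z)+\sum_{p\in P^-}e(p)=\sum_{p\in P^+}e(p)$ for multisets $P^\pm$ of columns of $P$. Fix the shared randomness and put $\psi_j(y)=(\psi_{ij}(y_i))_{i\le m}$. By commutativity,
$$\psi_j(z)+\sum_{p\in P^-}\psi_j(p)=\sum_{p\in P^+}\psi_j(p). \tag{3}$$

Let the columns $X_j$ be independent and uniform on $P$. Put $S=\sum_j\psi_j(X_j)$ and $S_j=\sum_{j'\ne j}\psi_{j'}(X_{j'})$. If the sketch has $s$ bits, then $\sum_j I(X_j;S)\le s$. Let $d_j$ be the largest total variation distance between $S_j$ and $S_j+\psi_j(p)$, over $p\in P$. These are the laws of $S$ given $X_j=0$ and given $X_j=p$. By Pinsker's inequality, the average of $d_j$ is $O(\sqrt{s/n})$.

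Adding a fixed element does not increase total variation distance. So (3) and the triangle inequality show that $S_j+\psi_j(z)$ is within $(|P^-|+|P^+|)d_j$ of $S_j$. For a random $j$, the referee must distinguish these two messages. Hence $s=\Omega(n)$. ∎

## 4 Hardness for Three Nodes

We show that a column $z$ satisfying (2) can be hidden among columns of $P$. The first two subsections develop rules for hiding columns, for any number of players.

### 4.1 Invisible Changes

Each player $v$ has a finite alphabet $\Sigma_v$. A *column* is an element of $Y=\prod_v\Sigma_v$, and a *relation* is a nonempty subset of $Y$. A *product function* on $Y^k$ has the form $\prod_v f_v(x_v)$, with $f_v:\Sigma_v^k\to[-1,1]$. For a signed measure $\lambda$ on $Y^k$, define
$$\operatorname{disc}(\lambda)=\max_{F\text{ product}}|\langle F,\lambda\rangle|,\qquad \rho(\lambda)=\sup_{t\ge1}\operatorname{disc}(\lambda^{\otimes t})^{1/t}.$$

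Fixing some coordinates of a product function leaves a product function. Hence $\operatorname{disc}(\lambda\otimes\kappa)\le\operatorname{disc}(\lambda)\|\kappa\|_1$. Expanding tensor powers gives two consequences.

* **Padding.** If $\lambda'$ is a sum of measures $\lambda\otimes\kappa_l$, each with its coordinates permuted, then $\rho(\lambda')\le\rho(\lambda)\sum_l\|\kappa_l\|_1$. In particular, inserting independent random columns at independent random positions does not increase $\rho$.
* **Sums.** If $\rho(\lambda),\rho(\lambda')\le\theta\le L$ and $\|\lambda\|_1,\|\lambda'\|_1\le L$, then $\rho(\lambda+\lambda')\le2\sqrt{\theta L}$. Indeed, each of the $2^t$ terms of $(\lambda+\lambda')^{\otimes t}$ has at least $t/2$ factors of one kind.

For a distribution $\mu$ and a signed measure $\nu$ on $Y$, we *plant* $\nu$ in a block of length $k$:
$$\mathrm{Pl}_k^\mu(\nu)=\frac1k\sum_{j=1}^k\mu^{\otimes(j-1)}\otimes\nu\otimes\mu^{\otimes(k-j)}.$$
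Call $\nu$ **$\mu$-invisible** if $\rho(\mathrm{Pl}_k^\mu(\nu))\le Ck^{-c}$ for some $C,c>0$ and all $k$. By padding, $\rho(\mathrm{Pl}_k^\mu(\nu))$ is nonincreasing in $k$. By the bound for sums, the $\mu$-invisible measures form a vector space.

**Lemma 1 (exchange).** *Let $r,r'$ be in the support of $\mu$ and agree outside a set $S$ of players. Let $y,y'$ be any columns that agree outside $S$ and satisfy $y_S=r_S$ and $y'_S=r'_S$. Then $\delta_y-\delta_{y'}$ is $\mu$-invisible.*

*Proof.* Assume $r\neq r'$, and write $\mu=\frac\gamma2(\delta_r+\delta_{r'})+(1-\gamma)\mu''$ with $0<\gamma<1$. Consider $t$ blocks. In block $b$, let $j_b$ be the planted position. Let $I_b$ consist of $j_b$ and the positions drawn from the first component of $\mu$. Condition on the sets $I_b$ and on all columns outside them. Then $j_b$ is uniform in $I_b$.

At each position of $\bigcup_b I_b$, a uniform sign $\sigma_j$ selects $r$ or $r'$, or selects $y$ or $y'$ if the position is planted. The inputs of the players in $S$ depend only on $\sigma$. The inputs of the others depend only on $J=\{j_1,\dots,j_t\}$. So the conditional value of a product function is
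$$2^t\,\mathbb E_J\Big[h(J)\,\mathbb E_\sigma\big[F(\sigma)\textstyle\prod_{j\in J}\sigma_j\big]\Big],\qquad |h|,|F|\le1.$$
By Cauchy–Schwarz and Parseval, this is at most $2^t\prod_b|I_b|^{-1/2}$ in absolute value. The sizes $|I_b|$ are independent and distributed as $1+\mathrm{Bin}(k-1,\gamma)$, so $\mathbb E|I_b|^{-1}\le1/(\gamma k)$. Thus $\rho(\mathrm{Pl}_k^\mu(\delta_y-\delta_{y'}))\le2/\sqrt{\gamma k}$. ∎

**Lemma 2 (transitivity).** *If $\mu,\mu'$ are distributions and $\mu'-\mu$ is $\mu$-invisible, then every $\mu'$-invisible $\nu$ is $\mu$-invisible.*

*Proof.* Apply $\mathrm{Pl}_K^\mu$ to each of the $k$ coordinates of $\mathrm{Pl}_k^{\mu'}(\nu)$, and call the result $\lambda$. By padding, $\rho(\lambda)\le\rho(\mathrm{Pl}_k^{\mu'}(\nu))$.

Each unplanted coordinate has become $\mu^{\otimes K}+\xi$, where $\xi=\mathrm{Pl}_K^\mu(\mu'-\mu)$. Replace these factors by $\mu^{\otimes K}$ one at a time. This gives $\mathrm{Pl}_{kK}^\mu(\nu)=\lambda-\lambda'$, where $\lambda'$ is a sum of padded copies of $\xi$ with total weight at most $k\|\nu\|_1$. So $\rho(\lambda')=O(kK^{-c})$ for some $c>0$.

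Both $\lambda$ and $\lambda'$ have $\ell_1$ norm at most $2\|\nu\|_1$. Take $K$ to be a large fixed power of $k$, and use the bound for sums and monotonicity. ∎

For a relation $R$, write $y\approx y'$ if $\delta_y-\delta_{y'}$ is $\mu$-invisible for a distribution $\mu$ with support $R$. Lemma 1, with $S$ the set of all players, shows that all columns of $R$ are equivalent. By Lemma 2, the choice of $\mu$ is then irrelevant.

We say that $R$ **absorbs** $y$ if $y\approx r$ for $r\in R$. Apply Lemma 2 with $\mu'$ uniform on the absorbed columns. It shows that in Lemma 1 we may use *any absorbed columns* $r,r'$. We call them the *witnesses* of the exchange.

### 4.2 Splitting a Player

Fix a relation $R$ and a player $v$, and assume that every letter of $\Sigma_v$ occurs in $R$. Partition the other players into two groups $V_1,V_2$. Write $a\sim_\tau a'$ if two columns of $R$ agree on $V_\tau$ and have the letters $a$ and $a'$ at $v$. An *expansion* of $a$ is a triple
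$$(a',a',a)\ \text{ with } a\sim_1a',\qquad\text{or}\qquad(a,a',a')\ \text{ with } a\sim_2a'.$$
Replace $v$ by three players. Let $R'$ consist of all columns obtained from those of $R$ by expanding the letter at $v$.

**Lemma 3 (splitting).** *Let $y$ be a column, and let $y^*$ be obtained by replacing its letter $a$ at $v$ by $(a,a,a)$. If $R'$ absorbs $y^*$, then $R$ absorbs $y$.*

*Proof.* First, $R'$ absorbs every expansion of $y$. This follows from Lemma 1, where $S$ consists of the three new players and the witnesses are expansions of one column of $R$ with letter $a$.

Let $\mu$ be uniform on $R$, let $\pi$ be its marginal at $v$, and let $\beta=1/|R|$. Fix $r^0\in R$ and put $\nu=\delta_y-\delta_{r^0}$. Let $\lambda=\mathrm{Pl}_k^\mu(\nu)^{\otimes t}$, a measure on $N=kt$ coordinates. Suppose that
$$\epsilon=\operatorname{disc}(\lambda)=\langle fF_1F_2,\lambda\rangle,$$
where $f$ is the function of player $v$ and $F_\tau$ is the product of the functions of $V_\tau$.

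*Step 1: the dual function.* For $\mathbf a\in\Sigma_v^N$, define
$$\Phi(\mathbf a)=\frac1{\pi^{\otimes N}(\mathbf a)}\sum_{x:\,x_v=\mathbf a}\lambda(x)F_1(x)F_2(x).$$
Only $t$ coordinates are planted, so $|\Phi|\le B:=(2/\beta)^t$. Put $\varphi=\Phi/B$. Under $\pi^{\otimes N}$ we have $\epsilon=\mathbb E[f\Phi]\le\|\Phi\|_2$. Hence
$$\langle\varphi F_1F_2,\lambda\rangle=\|\Phi\|_2^2/B\ge\epsilon^2/B.$$
The measure $\lambda$ is a combination, with total weight $2^t$, of measures that fix $t$ columns and draw the rest from $\mu$. So there are a set $J$ of $t$ positions and columns $w$ on $J$ such that, with the other columns drawn from $\mu$,
$$\big|\mathbb E[\varphi F_1F_2]\big|\ge\epsilon_1:=\epsilon^2/(2^tB). \tag{4}$$

*Step 2: two applications of Cauchy–Schwarz.* Divide any set of positions into two parts, with columns $x'$ and $x''$ drawn from $\mu$, and fix all other columns. Let $\tilde x'$ be a conditionally independent copy of $x'$ given its $V_1$-entries. Let $\tilde x''$ be such a copy of $x''$ given its $V_2$-entries.

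The function $F_1$ is determined by $x''$ and the $V_1$-entries of $x'$. Therefore
$$\big|\mathbb E[\varphi F_1F_2]\big|^2\le\mathbb E\big[\varphi(x',x'')\,\varphi(\tilde x',x'')\,F_2(x',x'')\,F_2(\tilde x',x'')\big].$$
The two factors $F_2$ are determined by $x'$, $\tilde x'$ and the $V_2$-entries of $x''$. Therefore
$$\big|\mathbb E[\varphi F_1F_2]\big|^4\le\mathbb E\big[\varphi(x',x'')\,\varphi(\tilde x',x'')\,\varphi(\tilde x',\tilde x'')\,\varphi(x',\tilde x'')\big]. \tag{5}$$
In particular, the right side is nonnegative, whatever the fixed columns are.

*Step 3: hiding the division.* Independently at each position, draw a column $r\sim\mu$ and a uniform type $\tau\in\{0,1,2\}$. Let $a=r_v$. For $\tau\neq0$, let $a'$ be the letter at $v$ after resampling $r$ given its $V_\tau$-entries. Set
$$(a_0,a_1,a_2,a_3)=\begin{cases}(a,a,a,a)&\tau=0,\\(a,a',a',a)&\tau=1,\\(a,a,a',a')&\tau=2.\end{cases}$$
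This gives four strings $\mathbf a_0,\dots,\mathbf a_3$. Let $Q=\mathbb E\prod_{l=0}^3\varphi(\mathbf a_l)$.

Given the types and the columns of type 0, this expectation is the right side of (5). With probability at least $(\beta/3)^t$, all positions in $J$ have type 0 and carry the letters that $w$ has at $v$. On this event, apply (5) with $F_1,F_2$ restricted to $w$ on $J$. Jensen's inequality and (4) give
$$Q\ge(\beta/3)^t\epsilon_1^4.$$

*Step 4: expanding one dual function.* Let $\mathcal K$ be the Markov kernel from $a_0$ to $(a_1,a_2,a_3)$. From each letter, it reaches exactly the expansions of that letter. Substituting the definition of $\Phi$ for the factor $\varphi(\mathbf a_0)$ gives
$$Q=B^{-1}\big\langle(\varphi\otimes\varphi\otimes\varphi)F_1F_2,\ \mathrm{Pl}_k^{\mathcal K\mu}(\mathcal K\nu)^{\otimes t}\big\rangle .$$
The function here is a product function for the new set of players. Combining the bounds and taking $t$-th roots,
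$$\rho\big(\mathrm{Pl}_k^\mu(\nu)\big)^8\le C\,\rho\big(\mathrm{Pl}_k^{\mathcal K\mu}(\mathcal K\nu)\big),$$
where $C$ depends only on $R$. The support of $\mathcal K\mu$ is $R'$, and $\mathcal K\nu$ is a difference of two distributions on absorbed columns. So $\mathcal K\nu$ is $\mathcal K\mu$-invisible, and $\nu$ is $\mu$-invisible. ∎

### 4.3 Deforming a Triangle

We now take three players, indexed modulo 3, with disjoint alphabets $\Sigma_0,\Sigma_1,\Sigma_2$. Call $P$ *connected* if any two of its columns are joined by a chain in which consecutive columns share a letter.

**Proposition 1.** *Let $P$ be a connected relation on three players in which every letter occurs. If $e(z)$ is an integer combination of $\{e(p):p\in P\}$, then $P$ absorbs $z$.*

*Proof.* For letters $a,a'\in\Sigma_i$, write $a\sim^-a'$ if they lie in columns of $P$ that share their letter of player $i-1$. Write $a\sim^+a'$ if they lie in columns that share their letter of player $i+1$.

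Let $U_i$ be the set of classes of the equivalence relation on $P$ generated by sharing the letter of player $i-1$ or of player $i$. Write $u_i(p)$ for the class of $p$. Let $\mathcal B_i$ be the bipartite multigraph whose edges are the letters of $\Sigma_i$, where $p_i$ joins its *left* end $u_i(p)$ to its *right* end $u_{i+1}(p)$.

Two letters have the same left end exactly when a $\sim^-$ chain joins them. They have the same right end exactly when a $\sim^+$ chain does. Each column of $P$ is a triangle, with one side in each $\mathcal B_i$.

*Step 1: subdividing the sides.* For every odd $\ell$ we build a relation $R_\ell$ on a cycle of $3\ell$ players. Side $i$ consists of $\ell$ consecutive players with alphabet $\Sigma_i$. For a column $y$, let $\bar y$ give the letter $y_i$ to every player on side $i$. The relation will have the following properties.

* **(a)** It contains $\bar p$ for all $p\in P$. If it absorbs $\bar z$, then $P$ absorbs $z$.
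* **(b)** Consider positions $s,s+1$ on a side. Let $a\sim^-a'$ if $s$ is odd, and $a\sim^+a'$ if $s$ is even. Then two of its columns hold $(a,a)$ and $(a',a')$ at these positions and agree elsewhere.
* **(c)** Consider the last player of side $i-1$ and the first player of side $i$. Let $p,p'\in P$ have $p_{i+1}=p'_{i+1}$. Then two of its columns hold $(p_{i-1},p_i)$ and $(p'_{i-1},p'_i)$ at these players and agree elsewhere.

These hold for $R_1=P$. To lengthen a side by two, split its last player $v$. Let $V_1$ consist of the predecessor of $v$ on the cycle, and let $V_2$ contain all other players. The witnesses for $v$ and its successor show that $\sim_1$ contains $\sim^-$. The witnesses for $v$ and its predecessor show that $\sim_2$ contains $\sim^+$.

Property (a) is preserved, by Lemma 3. For (b) and (c), we expand the old witnesses as follows.

* If they do not involve $v$, expand the common letter $a$ to $(a,a,a)$ in both.
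* If they involve $v$ and its predecessor, with letters $a\sim^+a'$ at $v$, use $(a,a,a)$ and $(a',a,a)$.
* If they involve $v$ and its successor, with letters $a\sim^-a'$ at $v$, use $(a,a,a)$ and $(a,a,a')$.

For the two new adjacent pairs, compare $(a,a,a)$ with $(a',a',a)$ and with $(a,a',a')$. Repeating this on each side gives $R_\ell$.

*Step 2: frames.* A *frame* $\omega$ consists of corners $u_i\in U_i$ and walks $\omega_i$ in $\mathcal B_i$ from $u_i$ to $u_{i+1}$. A *backtrack* is an edge traversed twice in succession, and its *base* is the vertex where it starts and ends. We identify walks that differ by inserting or deleting backtracks. For all large odd $\ell$, a frame has representatives with three walks of length $\ell$. Their sequences of letters are columns for the players of $R_\ell$.

All length-$\ell$ representatives of a frame are equivalent under $\approx$. Indeed, by (b) and Lemma 1, a backtrack may be replaced by any other with the same base. In particular $(a,a,b)$ may be replaced by $(b,b,b)$, which moves the backtrack one step later. So every walk can be changed into its reduced walk followed by copies of one fixed backtrack.

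Write $\omega\equiv\omega'$ if their representatives are equivalent for all large odd $\ell$. Let $e(\omega)$ count each edge with sign $+$ when traversed from left to right, and with sign $-$ otherwise. This does not depend on the representative. It extends the notation $e(p)$, and it determines the corners.

*Step 3: moving a corner.* Suppose $p,p'\in P$ have $p_{i+1}=p'_{i+1}$, and the $i$-th corner of $\omega$ is $u_i(p)$. By inserting backtracks, choose a representative in which $\omega_{i-1}$ ends with $p_{i-1}$ and $\omega_i$ begins with $p_i$. By (c) and Lemma 1, we may replace these two letters by $p'_{i-1}$ and $p'_i$.

The result is a frame $\omega'\equiv\omega$. Its $i$-th corner is $u_i(p')$, its other corners are unchanged, and
$$e(\omega')=e(\omega)+e(p')-e(p).$$

*Step 4: loops commute.* Let $\gamma,\delta$ be closed walks in $\mathcal B_i$ at the corner $u_i$, and let $o$ be a closed walk there that reduces to the empty walk. Pad all three to the same length. Choose $p\in P$ with $u_i(p)=u_i$.

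Form two columns that equal $\bar p$ outside side $i$. On side $i$ they begin with
$$\gamma,\ \gamma^{-1},\ o\qquad\text{and}\qquad o,\ \gamma^{-1},\ \gamma$$
respectively, and continue with copies of $p_i$. Both represent the frame $p$, so both are absorbed. They differ only in the first and third segments.

Use them as witnesses in Lemma 1, with $S$ the players of these two segments. In any column, we may now replace $\gamma,\delta,o$ by $o,\delta,\gamma$. Hence multiplying $\omega_i$ on the left by a commutator of closed walks preserves $\equiv$.

A closed walk whose signed edge counts all vanish is a product of commutators in the fundamental group of the graph. Therefore
$$e(\omega)=e(\omega')\ \Longrightarrow\ \omega\equiv\omega'. \tag{6}$$

*Step 5: reaching $z$.* Consider the linear map to $\mathbb Z^{U_i}$ that sends a letter of $\Sigma_i$ to its left end, a letter of $\Sigma_{i-1}$ to minus its right end, and other letters to 0. It kills every $e(p)$, so it kills $e(z)$. Thus $z$ is a frame. Call its corners $u_i(z)$.

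Fix $p^0\in P$. The vector $e(z)-e(p^0)$ is an integer combination of the $e(p)$ whose coefficients sum to zero. Since $P$ is connected, it is a sum of terms $e(p')-e(p)$ in which $p$ and $p'$ share a letter.

Distribute these ordered pairs $(p,p')$ among multisets $\mathcal A_0,\mathcal A_1,\mathcal A_2$, so that pairs in $\mathcal A_i$ share the letter of player $i+1$. Then add to $\mathcal A_i$ one more copy of every ordered pair that shares the letter of player $i+1$. The added terms cancel, so the sum is unchanged.

View each pair in $\mathcal A_i$ as an arc from $u_i(p)$ to $u_i(p')$. This digraph on $U_i$ is connected, because $P$ is. Pairs in the other two multisets have $u_i(p)=u_i(p')$. Mapping the letters of $\Sigma_i$ to their left ends therefore gives
$$\sum_{(p,p')\in\mathcal A_i}\big(u_i(p')-u_i(p)\big)=u_i(z)-u_i(p^0)\quad\text{in }\mathbb Z^{U_i}.$$
So the digraph has an Euler trail from $u_i(p^0)$ to $u_i(z)$.

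Start at the frame $p^0$ and move each corner along its trail, using Step 3. We reach a frame $\omega\equiv p^0$ with $e(\omega)=e(z)$. By (6), $z\equiv p^0$. Hence $R_\ell$ absorbs $\bar z$ for large odd $\ell$, and (a) completes the proof. ∎

### 4.4 The Communication Bound

We use the following form of a theorem of Nisan and Szegedy [17]. There is an absolute constant $c_0>0$ with this property: if a real polynomial is bounded by 2 in absolute value on $\{0,1\}^N$, and its value at every unit vector exceeds its value at 0 by at least $1/5$, then its degree is at least $c_0\sqrt N$.

*Proof of Theorem 3.* If $m<3$, add nodes that always hold 0. Take $z$ as in (2), with $e(z)=\sum_p\zeta_pe(p)$.

Different connected components of $P$ use disjoint letters. For each component and each player, the number of that player's letters of $z$ used by the component equals the sum of $\zeta_p$ over the component. So one component $P'$ uses all three letters of $z$, and $e(z)=\sum_{p\in P'}\zeta_pe(p)$.

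Let $\mu$ be uniform on $P'$ and fix $p^0\in P'$. Put $\alpha_0=\mathrm{Pl}_k^\mu(\delta_{p^0})$ and $\alpha_1=\mathrm{Pl}_k^\mu(\delta_z)$. By Proposition 1,
$$\rho(\alpha_1-\alpha_0)\le\theta:=Ck^{-c}$$
for some constants $C,c>0$.

Take $N$ blocks of $k$ flows, and give any remaining flows the zero column. For $b\in\{0,1\}^N$, draw block $l$ from $\alpha_{b_l}$. Exactly $\sum_l b_l$ flows are then counted. Let $h(b)$ be the probability that an $s$-bit protocol reports $G>0$. Then $h(0)\le1/3$, and $h\ge2/3$ at every unit vector.

For fixed shared randomness, the output of the protocol is a sum of at most $2^s$ product functions, one for each accepting transcript. In the multilinear expansion of $h$, the coefficient of $\prod_{l\in S}b_l$ is the average value of this sum against
$$(\alpha_1-\alpha_0)^{\otimes S}\otimes\alpha_0^{\otimes([N]\setminus S)}.$$
Its absolute value is therefore at most $2^s\theta^{|S|}$.

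Let $d=\lceil\max(6N\theta,\ s+4)\rceil$. Deleting the monomials of degree above $d$ changes $h$ on $\{0,1\}^N$ by at most
$$2^s\sum_{t>d}\binom Nt\theta^t\le2^s\sum_{t>d}\Big(\frac{3N\theta}{t}\Big)^t\le2^{s-d}\le\frac1{16}.$$
The Nisan–Szegedy bound gives $d\ge c_0\sqrt N$.

Choose $N=\lfloor(c_0/12\theta)^2\rfloor$, so that $6N\theta\le\frac12c_0\sqrt N$. For large $k$ it follows that $s=\Omega(\sqrt N)=\Omega(k^c)$. The construction uses $kN=O(k^{1+2c})$ labels. Thus $s=\Omega(n^{c/(1+2c)})$. ∎

**Remark.** Repeating every column many times shows that the bound persists when the counted flows, if there are any, form a $1/n$ fraction of a much larger table. So for non-conservative statistics on three nodes, the dependence of the CRS sample size on this fraction can be improved at most polynomially.

## 5 A Non-Commutative Sketch for Four Nodes

### 5.1 The Algorithm

Suppose that each node identifies $\Sigma$ with a finite group $K_i$, with 0 as the identity, and that $P$ is a subgroup of $K_1\times\dots\times K_m$. We replace Step 3 of Algorithm 1 by a random subproduct [1].

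**Algorithm 2** (at node $i$). For each $J'$, send $\prod_{j\in J'}x_{ij}\in K_i$, multiplied in increasing order of $j$. The set $J$ passes if all of its tuples of products lie in $P$.

If $J$ contains no counted flow, it passes. Otherwise, consider its last counted flow and fix all other choices in $J'$. The later columns lie in $P$, so the product cannot lie in $P$ both with and without this flow. Thus $J$ passes with probability at most $2^{-q}$, and the analysis of Theorem 1 applies unchanged.

To prove Theorem 4, it remains to find such a subgroup for $m=4$ that satisfies no law of the form (1).

### 5.2 The Statistic

Let $\mathcal O=\mathbb Z[T]/\mathfrak m^3$, where $\mathfrak m=(2,\pi)$ and $\pi=T^2+T+1$. This is a finite local ring with residue field $\mathbb F_4$ and $8\mathcal O=0$. Both $T$ and $1-T$ are units. The entries of $\mathbf r=(r_1,r_2,r_3)=(4,2\pi,\pi^2)$ form an $\mathbb F_4$-basis of $\mathfrak m^2/\mathfrak m^3$. So each vector in $\mathcal O^3$ with entries in $\mathfrak m^2$ equals $X\mathbf r$ for a unique $3\times3$ matrix $X$ over $\mathbb F_4$.

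Put $Z=\frac18\mathbb Z/\mathbb Z$. Choose an additive map $\eta:\mathbb F_4\to Z$ with $\eta(1)=\frac12$. Since $\mathbb Q/\mathbb Z$ is divisible, the map $X\mathbf r\mapsto\eta(\operatorname{tr}X)$ extends to an additive map $\chi:\mathcal O^3\to Z$. Note that $\chi(\mathbf r)=\eta(3)=\frac12$.

Using the cross product, define
$$\mathcal N=\mathcal O^3/\{\mathbf r\times v:v\in\mathcal O^3\},\qquad\omega(v,w)=\chi(v\times w).$$
We have $(\mathbf r\times v)\times w=(vw^{\mathsf T}-(v\cdot w)I)\mathbf r$, and this matrix has trace $-2\,v\cdot w=0$ in $\mathbb F_4$. So $\omega$ is well defined on $\mathcal N$. It satisfies $\omega(Tv,w)=\omega(v,Tw)$, and both $\omega(v,w)$ and $\omega(v,Tw)$ are alternating.

Every alternating biadditive form $\alpha$ on a finite abelian group can be written as $B(v,w)-B(w,v)$ with $B$ biadditive. To see this, decompose the group into cyclic summands and take $B(v,w)=\sum_{k<l}\alpha(v_k,w_l)$. Choose $B_3,B_4:\mathcal N^2\to Z$ in this way, with
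$$B_3(v,w)-B_3(w,v)=-\omega(v,Tw),\qquad B_4(v,w)-B_4(w,v)=\omega(v,w).$$
Put $B_1=-B_3-B_4$ and $B_2(v,w)=-B_3(v,w)-B_4(Tv,Tw)$.

For $\xi=(x,y)\in\mathcal N^2$, define
$$(L_1\xi,L_2\xi,L_3\xi,L_4\xi)=(x,\ y,\ x+y,\ x+Ty),\qquad\Gamma(\xi)=B_3(x,y)+B_4(x,Ty).$$
Our choices give $B_3(y,x')+B_4(Ty,x')=B_3(x',y)+B_4(x',Ty)$. Expanding both sides therefore shows that
$$\Gamma(\xi+\xi')=\Gamma(\xi)+\Gamma(\xi')+\sum_{i=1}^4B_i(L_i\xi,L_i\xi'). \tag{7}$$

Let $K_i=\mathcal N\times Z$, with the product $(a,c)(a',c')=(a+a',\ c+c'+B_i(a,a'))$. Let
$$P=\Big\{\big((L_i\xi,c_i)\big)_{i=1}^4:\ \xi\in\mathcal N^2,\ c_1+c_2+c_3+c_4=\Gamma(\xi)\Big\}.$$
By (7), $P$ is a subgroup. Let $g$ be the indicator of its complement.

*Proof of Theorem 4.* Algorithm 2 gives the sketch. Let $z\notin P$ be the column with $(0,\frac12)$ at node 1 and the identity elsewhere. We show that $e(z)\in\mathcal L$.

Suppose not. A character of the quotient by $\mathcal L$ then gives maps $\phi_i:K_i\to\mathbb Q/\mathbb Z$ whose sum vanishes on $P$ but not on $z$. We may assume $\phi_i(0,0)=0$.

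Any two of the $L_i\xi$ can be prescribed independently, and moving an amount from one $c_i$ to another preserves $P$. Hence $\phi_i(a,c+d)-\phi_i(a,c)$ depends only on $d$. So $\phi_i(a,c)=\phi_i(a,0)+\kappa c$ for one integer $\kappa$. The value on $z$ shows that $\kappa$ is odd. Multiplying by an inverse of $-\kappa$ modulo 8, we obtain maps $f_i$ with $f_i(0)=0$ and
$$\Gamma(\xi)=\sum_{i=1}^4f_i(L_i\xi). \tag{8}$$

Take successive differences of (8) in the directions $(0,a)$, $(b,0)$ and $(c,-c)$. This removes $\Gamma$, which is quadratic, and also $f_1,f_2,f_3$. Since $T$ and $1-T$ are units, all third differences of $f_4$ vanish.

Put $S_i(a,b)=f_i(a+b)-f_i(a)-f_i(b)$. These functions are symmetric, and $S_4$ is biadditive. Subtracting from (8) its values at $(x,0)$ and $(0,y)$ gives
$$B_3(x,y)+B_4(x,Ty)=S_3(x,y)+S_4(x,Ty).$$
Let $B=B_4-S_4$.  Then $B(v,w)-B(w,v)=\omega(v,w)$, and $B(x,Ty)=S_3(x,y)-B_3(x,y)$. It follows that
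$$B(x,Ty)-B(y,Tx)=\omega(x,Ty)=B(x,Ty)-B(Ty,x).$$
Thus $B(Ty,x)=B(y,Tx)$, and so $B(ay,x)=B(y,ax)$ for all $a\in\mathcal O$.

Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard generators. Each $\mathbf r\times\mathbf e_i$ is zero in $\mathcal N$. Summing over cyclic shifts of the indices,
$$0=\sum_iB(\mathbf r\times\mathbf e_i,\mathbf e_i)=\sum_{\rm cyc}\big(B(r_3\mathbf e_2,\mathbf e_1)-B(\mathbf e_1,r_3\mathbf e_2)\big)=\sum_{\rm cyc}\omega(r_3\mathbf e_2,\mathbf e_1)=-\chi(\mathbf r)=\tfrac12 .$$
This contradiction shows that $e(z)\in\mathcal L$, so $g$ is not conservative. ∎

Together with Theorem 2, this gives an exponential separation.

**Corollary 2.** *There is a four-node flow count that has a polylogarithmic sketch for every fixed relative error, but for which every commutative sketch needs $\Omega(n)$ bits to achieve any finite approximation factor.*

## 6 Related Work

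The class of statistics studied here is that of CRS [15, 20]. Zero-one laws for sums $\sum_j g(x_j)$ over a single stream were developed in [8, 9]. Guha, Indyk and McGregor [12] studied which distances between two streams can be sketched. Label-invariant two-party problems are studied in [11, 13]. Our theorem concerns three separated nodes with arbitrary local computation and interaction.

The two-node case of Theorem 3 follows from the disjointness bound [14]. The three-node case contains three-party number-on-the-forehead disjointness, where each node holds two of three bits. For that problem Sherstov [19] proved $\Omega(\sqrt n)$, a better exponent than ours. Section 4.4 follows his idea of combining bounds on high-order differences with approximate degree. The new ingredient is Proposition 1, which supplies such bounds for every non-conservative relation on three players.

Conservation laws are a form of the *abelian embeddings* used in constraint satisfaction [4, 5]. The closest analytic result is the inverse theorem of Bhangale, Khot, Liu and Minzer [3] for three-wise correlations. It assumes pairwise connectivity, and its bounds lose at least an exponential. The triples $(a,a,b)$ and $(b,a,a)$ appear in their work on the swap norm. We use no inverse theorem, which lets us drop pairwise connectivity and keep all losses polynomial. Replacing a function by its dual, as in Lemma 3, is the technique that Manners calls *stashing* [16]. Braverman and Minzer [7] recently used tensorized Cauchy–Schwarz arguments for parallel repetition of XOR games.

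On the algebraic side, Bene Watts and Helton [2] showed that commutators give no extra power to perfect strategies for three-player XOR games. Brakensiek, Guruswami and Putterman [6] showed that a ternary relation with a Mal'tsev extension has an abelian one. Step 4 of Proposition 1 is an analytic counterpart of these facts. Relations that embed in a non-abelian group but in no abelian group were first found in [5], in arity six. Our four-node relation is of this kind, and what we add is its consequence for sketching.

## 7 Conclusions

For up to three nodes and bounded flow sizes, a nonnegative linear summary statistic can be approximated cheaply exactly when its zeros obey a conservation law. One sketch handles all such statistics, to a constant factor in general and to $1\pm\varepsilon$ for flow counts. With four nodes there are cheap statistics beyond the reach of every small commutative sketch.

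Three questions remain open. Can the exponent in Theorem 3 be made independent of $g$? Which real-valued conservative statistics admit $(1\pm\varepsilon)$-estimates without interaction? And for four or more nodes, do group products account for every statistic that can be sketched?
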